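\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\newtheorem{fact}{Fact}

\begin{document}

\title{Triangulations and Trapezoidal Decompositions of Simple Polygons on the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
We study simple polygons with $n^2$ vertices in general position on the congested $n$-clique. Each node holds $n$ consecutive edges, messages have $O(\log n)$ bits, and coordinates have $b\ge C\log n$ bits for a suitable constant $C$. We prove that the randomized round complexity of triangulating such a polygon is $\Theta(b/\log n)$. As many rounds suffice for an unordered point set, and the comparison comes out the same for every message length. This gives a negative answer to a question of Jansson, Levcopoulos, Lingas, and Polishchuk. In contrast, the trapezoidal decomposition of the polygon can be computed with high probability in $\log b\cdot\log^{O(1)}n$ rounds. Thus, for randomized algorithms, two problems that are sequentially equivalent differ exponentially in their dependence on the precision. For $b=\Theta(\log n)$ and polynomially many rounds, we determine the randomized message complexity of both: it is $\Theta(n^2)$ for triangulation and $\Theta(n^2\log\log n/\log n)$ for trapezoidal decomposition.
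\end{abstract}

\section{Introduction}

In the \emph{congested clique} model of Lotker \emph{et al.} \cite{LPPP}, $n$ nodes are pairwise connected and only communication is charged. A round lets every node send a separate $O(\log n)$-bit message over each of its links, and local computation is free. The main cost is the number of rounds. A second one is the total number of messages; see, e.g., \cite{PS}.

Lenzen \cite{L} showed how to sort and route $n^2$ items in $O(1)$ rounds. Jansson, Levcopoulos, Lingas, and Polishchuk \cite{JLLP} turned to sets of $n^2$ points in the plane with $O(\log n)$-bit coordinates. They obtained the convex hull in $O(\log n)$ rounds and a triangulation in $O(\log^2n)$ rounds. In related models, constant-round algorithms are known for Delaunay triangulations (Goodrich \cite{G97}, using randomization; see the discussion in \cite{JLL}) and for several problems on plane straight-line graphs \cite{CZ,HT}. At the end of \cite{JLLP}, it is asked whether a simple polygon can be triangulated in substantially fewer rounds than a point set of the same size.

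Sequential computation suggests a positive answer. A set of $N$ points requires $\Omega(N\log N)$ time in the algebraic model, while Chazelle \cite{Ch} triangulates a simple $N$-gon in $O(N)$ time; see \cite{Chan,DI} for recent developments. The effort in such algorithms goes into the trapezoidal decomposition. Turning it into a triangulation is the easy step, and the two problems have been known to be linear-time equivalent since 1984 \cite{CI,FM}. We show that the roles are reversed when the cost is communication. The trapezoidal decomposition is very cheap, and the easy step is as expensive as sending the whole input.

More precisely, let $P$ be a simple polygon with vertices $v_1,\dots,v_N$ in counterclockwise order, where $N=n^2$ and the coordinates are $b$-bit nonnegative integers. Node $i$ \emph{owns} the vertices $v_j$ and the edges $v_jv_{j+1}$ with $(i-1)n<j\le in$, and it knows both endpoints of these edges. To compute a \emph{triangulation}, every diagonal of it has to be reported, as a pair of indices, by some node. To compute the \emph{trapezoidal decomposition}, the owner of each vertex $v$ has to report, for each vertical ray from $v$ that enters the interior of $P$, the index of the first edge hit.

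For $b=O(\log n)$, polygons and point sets can both be triangulated in $O(1)$ rounds (Theorem \ref{t:upper}), which could conceal a real difference between them. We therefore keep $b$ as a parameter and count messages as well as rounds. Our results are the following. The lower bounds assume $b\ge C\log n$ for an absolute constant $C$, and those on messages assume polynomially many rounds.

First, triangulating $P$ requires $\Omega(b/\log n)$ rounds and $\Omega(n^2b/\log n)$ messages, even for randomized algorithms that get the trapezoidal decomposition for free (Theorem \ref{t:lower}). With $B$-bit messages the bound is $\Omega(b/B)$ rounds, and $O(\lceil b/B\rceil)$ rounds suffice for polygons and for point sets (Theorem \ref{t:upper}). So a polygon is not asymptotically cheaper than a point set at any bandwidth.

Next, the trapezoidal decomposition can be computed with high probability in $\log b\cdot\log^{O(1)}n$ rounds, for every $b$ (Theorem \ref{t:rounds}). For $b=n$, for example, it takes polylogarithmically many rounds, whereas a triangulation takes $\Theta(n/\log n)$. Both the randomization and the logarithmic dependence on $b$ are necessary (Theorem \ref{t:lowertrap}).

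Finally, a gap remains in the setting of \cite{JLLP}, where $b=O(\log n)$. Triangulation needs $\Theta(n^2)$ messages there, while the randomized message complexity of trapezoidal decomposition is $\Theta(n^2\log\log n/\log n)$. The latter bound is attained in polylogarithmically many rounds. For any fixed $\varepsilon>0$, we also get $O(1)$ rounds with $O(n^2/\log^{1-\varepsilon}n)$ messages (Theorem \ref{t:messages}).

Two known results lie behind the gap. Two parties can compare $b$-bit numbers using $O(\log b)$ bits \cite{Ni}. On the other hand, testing a point against a line takes $\Omega(b)$ bits, as shown by Ahmed, Cheung, Hatami, and Sareen \cite{ACHS} following Hatami, Hosseini, and Lovett \cite{HHL}. What is new here is on the geometric side. We build polygons in which every triangulation answers $\Omega(N)$ point--line tests. We then show that, because the boundary is connected and does not cross itself, every test needed for vertical visibility reduces to comparisons of numbers. Moreover, these comparisons can be made few and can be spread evenly over the network.

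As in \cite{JLLP}, the input is in general position: abscissas are distinct and no three vertices are collinear. That $P$ is simple is a promise, which the algorithms do not check.

\section{Preliminaries}

We put $L=\lceil\log_2n\rceil$ and assume that $n$ is sufficiently large. An event holds \emph{with high probability} (w.h.p.) if its probability is at least $1-n^{-\alpha}$, for a constant $\alpha\ge2$ of our choice. We let the nodes share random bits. By Newman's theorem \cite{Ne}, a shared seed of $O(\log(nb))$ bits suffices, and node 1 can send it out within the bounds of Theorems \ref{t:rounds} and \ref{t:messages}. No other upper bound uses shared bits.

For a non-vertical segment $e$, let $l(e)<r(e)$ be the abscissas of its endpoints. The \emph{range} of $e$ is the open interval $(l(e),r(e))$. If the ranges of two edges of $P$ overlap, then one of them is above the other throughout the overlap. To \emph{compare} the edges is to find out which.

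\begin{fact}\cite{L}\label{f:lenzen}
If every node of the congested $n$-clique holds at most $n$ keys, each fitting in a message, then the keys can be sorted deterministically in $O(1)$ rounds.
\end{fact}

We need a version that is economical with messages (cf. \cite{PS}). A \emph{record} is an item that fits in $O(1)$ messages.

\begin{lemma}\label{l:tools}
Suppose that there are $M$ records, $O(n)$ at each node. Each of the following takes $O(1)$ rounds and $O(M+n)$ messages:
segmented prefix computations;
sorting;
routing, if each node is the destination of $O(n)$ records;
letting every record look up the record with a given key;
replacing every record by a prescribed number of copies, if $M=O(n^2)$ also bounds the number of copies.
\end{lemma}

\begin{proof}
For a prefix computation, node 1 collects one value from each node and returns one. In particular, we can number the records node by node. Suppose that each node has to send $O(n)$ consecutively numbered records and to receive $O(n)$ consecutively numbered records. Sending record $j$ by way of node $1+(j\bmod n)$ does this in $O(1)$ rounds with $O(M)$ messages.

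Use such a move to put the records on the first $n'=\min\{n,\lceil\sqrt M\rceil\}$ nodes, $O(n')$ on each. Apply Fact \ref{f:lenzen} to these nodes, each of them simulating $O(1)$ nodes. This costs $O(n'^2)=O(M)$ messages. A second move spreads the sorted sequence in batches of $\Theta(n)$, or delivers the records if they were sorted by destination. For look-ups and copying, sort the requests or numbered placeholders together with the records, and propagate the records by a prefix computation.
\qed
\end{proof}

Each node can simulate $\log^{O(1)}n$ nodes with a polylogarithmic slowdown. Hence, $N\log^{O(1)}n$ evenly spread records can be handled in $\log^{O(1)}n$ rounds. The same bound holds for a step of a CREW PRAM with that many processors and memory cells of $O(\log n)$ bits.

\begin{fact}\cite{Ni,V}\label{f:gt}
Two players holding distinct $m$-bit strings can find the first position where the strings differ, with error probability at most $\eta$, by exchanging $O(\log(m/\eta))$ bits.
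\end{fact}

The players can thus compare distinct integers. They can also compare distinct fractions with denominators below $2^b$, since these stay distinct when multiplied by $2^{2b}$ and rounded down.

\section{Lower Bounds on Congested Clique}\label{s:lower}

Both lower bounds come from two-party communication. Alice simulates the first $\lfloor n/2\rfloor$ nodes and Bob the others. Their two chains face each other and form $K=\lfloor n^2/20\rfloor$ independent gadgets.

\begin{lemma}\label{l:sim}
Alice and Bob can simulate $R$ rounds with $B$-bit messages using $O(n^2BR)$ bits. They can simulate $R$ rounds with at most $M$ messages of $O(\log n)$ bits using $O((M+1)\log(nR))$ bits.
\end{lemma}

\begin{proof}
The first claim is immediate. For the second, each player announces the next round in which one of his or her nodes would send across the cut, provided that nothing arrives earlier. They skip to the smaller of the two rounds, exchange the crossing messages of that round together with their addresses, and repeat.
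\qed
\end{proof}

Let $A$ be a real matrix with row set $X$, column set $Y$, and $\sum|A_{xy}|=1$. In an \emph{instance} of $A$, Alice has $x$, Bob has $y$, it is promised that $A_{xy}\ne0$, and the answer is the sign of $A_{xy}$. Put $\delta(A)=\|A\|\sqrt{|X||Y|}$, where $\|\cdot\|$ is the spectral norm. The next lemma is a standard discrepancy argument (cf. \cite{Sh}).

\begin{lemma}\label{l:disc}
A randomized protocol that announces the answers to $K$ instances of $A$, all correctly with probability at least $2/3$, uses at least $K\log_2(1/\delta(A))-2$ bits.
\end{lemma}

\begin{proof}
Draw the instances independently with probabilities $|A_{xy}|$. Fix the random bits so that the product of the answers is correct with probability at least $2/3$. A protocol with $c$ bits splits $X^K\times Y^K$ into at most $2^c$ rectangles, and the announced product is constant on each. The sum of $A^{\otimes K}$ over a rectangle has absolute value at most $\|A\|^K(|X||Y|)^{K/2}$. Hence, $1/3\le2^c\delta(A)^K$.
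\qed
\end{proof}

Our gadget needs a point--line problem in which the point is always slightly \emph{above} the line. The following variant of the results in \cite{ACHS,HHL} is proved, like them, by Fourier analysis. Let $q$ be a large perfect square and $\ell=q^{3/2}$. Alice has integers $0\le a<q$ and $0\le c<q^2$, and Bob has integers $0\le x<q$ and $0\le y<6q^2$. The \emph{height} of a point $(x,y)$ is $h=y-ax-c$. Bob's point is promised to be \emph{low}, i.e., $0<h\le\ell$, or \emph{high}, i.e., $3\ell<h\le4\ell$. Let $\varphi(h)$ be $1/(2\ell)$ in the first case, $-1/(2\ell)$ in the second, and $0$ otherwise. The matrix
\[
A_{(a,c),(x,y)}=q^{-4}\varphi(y-ax-c)
\]
has $\sum|A_{(a,c),(x,y)}|=1$, and its instances ask whether the point is low or high.

\begin{lemma}\label{l:line}
For sufficiently large $q$, we have $\delta(A)\le q^{-1/5}$.
\end{lemma}

\begin{proof}
Write $\varphi(h)=\int_{-1/2}^{1/2}\hat\varphi(\theta)e^{2\pi i\theta h}d\theta$, and let $E_\theta$ be the $q\times q$ matrix with entries $e^{-2\pi i\theta ax}$. For vectors $f$ and $g$, put $F_a(\theta)=\sum_cf(a,c)e^{-2\pi i\theta c}$ and $G_x(\theta)=\sum_yg(x,y)e^{2\pi i\theta y}$. Then
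\[
f^TAg=q^{-4}\int_{-1/2}^{1/2}\hat\varphi(\theta)\,F(\theta)^TE_\theta G(\theta)\,d\theta .
\]
By the Cauchy--Schwarz inequality and Parseval's identity, $\|A\|$ is at most $q^{-4}\sup_\theta|\hat\varphi(\theta)|\,\|E_\theta\|$.

For $0<|\theta|\le1/2$, a sum of consecutive powers of $e^{2\pi i\theta}$ has absolute value at most $1/(2|\theta|)$. Therefore $\hat\varphi(0)=0$ and
\[
|\hat\varphi(\theta)|=\frac{|1-e^{6\pi i\ell\theta}|}{2\ell}\Bigl|\sum_{h=1}^{\ell}e^{2\pi i\theta h}\Bigr|\le\min\Bigl\{1,\;3\pi\ell|\theta|,\;\frac1{2\ell|\theta|}\Bigr\}.
\]
If $|\theta|\ge1/(2q)$, then $|\hat\varphi(\theta)|\,\|E_\theta\|\le(q/\ell)\,q=q^{1/2}$. If $0<|\theta|<1/(2q)$, then the entry $(a,a')$ of $E_\theta E_\theta^*$ with $a\ne a'$ has absolute value at most $1/(2|\theta||a-a'|)$. Summing over a row gives $\|E_\theta\|^2\le q+(1+\ln q)/|\theta|$. As $|\hat\varphi(\theta)|^2\le\min\{1,3\pi\ell|\theta|\}$, we get
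\[
|\hat\varphi(\theta)|^2\|E_\theta\|^2\le q+3\pi\ell(1+\ln q).
\]
The supremum is thus $O(q^{3/4}\sqrt{\log q})$. Since $|X||Y|=6q^6$, it follows that $\delta(A)=O(q^{-1/4}\sqrt{\log q})$.
\qed
\end{proof}

\begin{figure}
\begin{center}
\begin{tikzpicture}[scale=0.75]
\fill[gray!15] (-5,3)--(-1,1)--(-4,0)--(4,0)--(1,1)--(5,3)--(5,3.6)--(0.3,3.6)--(0,0.4)--(-0.3,3.6)--(-5,3.6)--cycle;
\draw[thick] (-5,3) node[left]{$g$}--(-1,1) node[above]{$u$}--(-4,0) node[left]{$p$}--(4,0) node[right]{$p'$}--(1,1) node[above]{$u'$}--(5,3) node[right]{$g'$};
\draw[thick] (5,3.6)--(0.3,3.6)--(0,0.4) node[right]{$z$}--(-0.3,3.6)--(-5,3.6);
\draw[dashed] (-1,1)--(0,1.333)--(1,1);
\end{tikzpicture}
\end{center}
\caption{A gadget with a low tip $z$, sheared so that Alice's line is horizontal (not to scale).}
\label{fig:gadget}
\end{figure}

An instance is turned into a gadget as follows; see Fig.~\ref{fig:gadget}. Alice contributes a pocket $g,u,p,p',u',g'$. Here $g=(-4q,8q^2)$ and $g'=(5q,8q^2)$. The vertices $p$ and $p'$ have height $0$ and abscissas $-3q$ and $4q$. The vertices $u$ and $u'$ have height $2\ell$ and abscissas $-2$ and $q+2$. Bob contributes a spike $(x+1,9q^2)$, $z=(x,y)$, $(x-1,9q^2)$.

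The $K$ gadgets are shifted horizontally by successive multiples of $9q$, so that $g'$ of one gadget is $g$ of the next. The pockets form the lower chain of $P$, starting at $v_1$. The spikes, joined by horizontal edges, form the upper chain. We extend the chains by input-independent vertices with ordinates $8q^2$ and $9q^2$, respectively, placed outside the vertical strips of the gadgets, and then join their ends. The number of added vertices is chosen so that $P$ has $N$ vertices, the pockets belong to Alice's nodes, and the spikes belong to Bob's.

\begin{lemma}\label{l:gadget}
The polygon $P$ is simple. Its trapezoidal decomposition and the left-to-right order of its vertices do not depend on the instances. In every triangulation of $P$ and every gadget, $pz$ is a diagonal if and only if $z$ is low.
\end{lemma}

\begin{proof}
Both $g$ and $g'$ have height greater than $2\ell$, so a pocket does not cross itself. The lower chain has ordinates at most $8q^2$. A spike has abscissas in $[-1,q]$, where the only edge of Alice is $pp'$, and its three vertices have positive height. Hence, $P$ is simple. The order of the abscissas is fixed. The downward rays from $u$, $u'$, and the spike hit $pp'$. The upward rays from $g$, $u$, and $u'$ hit the horizontal edges next to the spike, and no vertical ray from $p$ or $p'$ enters $P$.

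At abscissas up to $q$, the line $pu$ has height at most $2\ell\cdot4q/(3q-2)<3\ell$. A high $z$ is therefore strictly above this line. Then $pz$ is outside the interior angle of $P$ at $p$, so it is not a diagonal.

Let $z$ be low, and let $w$ be the third vertex of the triangle of the triangulation that has the side $pp'$. By the interior angles at $p$ and $p'$, the vertex $w$ lies in the closed triangle bounded by the lines $pp'$, $pu$, and $p'u'$. All vertices other than $p,p',u,u',z$ are strictly outside this triangle. At the abscissa of $z$, the segments $up'$ and $pu'$ have height at least $2\ell\cdot3q/(4q+2)>\ell$. So $z$ is strictly inside the triangles $pp'u$ and $pp'u'$, which rules out $w=u$ and $w=u'$. Thus $w=z$.
\qed
\end{proof}

General position is obtained without communication. Let $U=O(n^2q+q^2)$ bound the absolute values of the coordinates, and let $m$ be a prime with $N<m\le2N$. Replace $v_i$ by $100Um\cdot v_i+(i,\,i^2\bmod m)$. Modulo $m$, the new vertices are distinct points of a parabola, so their abscissas differ and no three are collinear. In the original scale, each coordinate has moved by less than $1/(100U)$. Hence, nonzero orientation determinants keep their signs. Disjoint edges were at distance at least $1/(3U)$, so they stay disjoint. Consequently, Lemma \ref{l:gadget} remains valid.

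After a translation, the coordinates are nonnegative and have $O(\log n+\log q)$ bits. If $b\ge C\log n$ for a large constant $C$, we can thus take $\log q=\Theta(b)$. Alice and Bob simulate a triangulation algorithm, stopping if it exceeds its bounds. With $2K$ further bits, they tell each other which of the segments $pz$ their nodes have reported. By Lemmata \ref{l:disc}--\ref{l:gadget}, this takes $\Omega(Kb)$ bits, and Lemma \ref{l:sim} yields our first theorem.

\begin{theorem}\label{t:lower}
There is a constant $C$ such that the following holds for $b\ge C\log n$. Suppose that a randomized algorithm on the congested $n$-clique triangulates every simple $n^2$-gon in general position with $b$-bit coordinates, with probability at least $2/3$, within $R$ rounds and $M$ messages. If messages have $B$ bits, then $R=\Omega(b/B)$. If $B=O(\log n)$ and $R=n^{O(1)}$, then $M=\Omega(n^2b/\log n)$. Both bounds hold even if all nodes are given the trapezoidal decomposition and the left-to-right order of the vertices.
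\end{theorem}

For the trapezoidal decomposition, we use the bound of Srinivasan and Yehudayoff on the discrepancy of comparison.

\begin{fact}\cite{SY}\label{f:hilbert}
The matrix $\bigl(1/(y-x+\frac12)\bigr)_{0\le x,y<q}$ has spectral norm at most $\pi$, and the absolute values of its entries sum to at least $2q(\ln q-3)$.
\end{fact}

Once normalized, this matrix has $\delta=O(1/\log q)$, and its instances ask whether $x\le y$. For the $t$-th instance, put the vertex $(2qt+2x,0)$ on Alice's lower chain and $(2qt+2y+1,1)$ on Bob's upper chain. Add input-independent vertices at both ends of both chains, and perturb as before, again with $\log q=\Theta(b)$. The index of the edge above Alice's $t$-th vertex tells her whether $x\le y$, and she announces the answers with $K$ bits. By Lemma \ref{l:disc}, the simulation needs $K(\log_2b-O(1))$ bits.

A deterministic protocol needs $K\log_2q$ bits. Indeed, the $q^K$ inputs with $x=y$ in every instance must have different transcripts. Otherwise, mixing two of them would give an input with the same announced answers and with $x>y$ in some instance.

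\begin{theorem}\label{t:lowertrap}
Let $b\ge C\log n$, and let messages have $O(\log n)$ bits. Computing the trapezoidal decomposition of a simple $n^2$-gon in general position with probability at least $2/3$ requires $\Omega(\log b/\log n)$ rounds. Within $n^{O(1)}$ rounds, it requires $\Omega(n^2\log b/\log n)$ messages. A deterministic algorithm requires $\Omega(b/\log n)$ rounds.
\end{theorem}

\section{Trapezoidal Decomposition in $\log b\cdot\log^{O(1)}n$ Rounds on Congested Clique}\label{s:rounds}

The algorithm of this section never sends a point. Coordinates are accessed only by their owners and through Fact \ref{f:gt}. This is possible because of two observations. Say that edges $e$ and $f$ \emph{interleave} if $l(e)<l(f)<r(e)<r(f)$, or the same with $e$ and $f$ exchanged.

\begin{lemma}\label{l:inter}
The owners of two edges known to satisfy $l(e)<l(f)<r(e)<r(f)$ can compare them by two applications of Fact \ref{f:gt} to strings of $O(b)$ bits.
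\end{lemma}

\begin{proof}
The first application gives both owners the longest common prefix $w$ of $l(f)$ and $r(e)$. So both know the $b$-bit number $\xi=w10\ldots0$, which satisfies $l(f)<\xi\le r(e)$. The two edges are disjoint and both meet the line $x=\xi$. Their ordinates there are distinct fractions with denominators below $2^b$, which the second application compares.
\qed
\end{proof}

If a short edge lies within the range of a long one, their owners need not know any common abscissa. The connectivity of the boundary lets us avoid such pairs.

\begin{lemma}\label{l:exit}
Let the abscissa of a vertex $v$ lie in the range of an edge $f$. Walk along the boundary from $v$ in either direction, and let $g$ be the first edge whose far endpoint has its abscissa outside the range of $f$. Then the ranges of $g$ and $f$ overlap, $g$ interleaves with $f$ or is adjacent to it, and $v$ is above $f$ if and only if $g$ is.
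\end{lemma}

\begin{proof}
The walk stops at the latest on reaching an endpoint of $f$. Let $u$ be the near endpoint of $g$. The path from $v$ to $u$ stays in the open vertical strip over the range of $f$ and does not meet $f$. So $u$ and $v$ are on the same side of $f$. As abscissas are distinct, the far endpoint of $g$ is either an endpoint of $f$ or outside the closed strip.
\qed
\end{proof}

Using these lemmata inside an ordinary parallel algorithm would not be enough. Many tests can be redirected to the same edge $g$, and its owner would be congested. Instead, we determine the outcome for \emph{all} interleaving pairs, in an implicit form, while using each edge only polylogarithmically many times.

For $0\le j\le\lceil\log_2N\rceil$, divide the sequence of edges into \emph{arcs of level $j$}, consisting of $2^j$ consecutive edges each (the last one may be shorter). Once the vertices are sorted by abscissa, let $\bar l(e)$ and $\bar r(e)$ be the ranks of the left and right endpoints of $e$, written with $\lceil\log_2N\rceil$ bits. Write $w\preceq s$ if $w$ is a prefix of $s$. For a triple $w=(w_1,w_2,w_3)$ of binary strings, put
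\begin{align*}
X_w&=\{e:\ w_10\preceq\bar l(e),\ \ w_21\preceq\bar r(e),\ \ w_30\preceq\bar r(e)\},\\
Y_w&=\{f:\ w_11\preceq\bar l(f),\ \ w_20\preceq\bar l(f),\ \ w_31\preceq\bar r(f)\}.
\end{align*}
Every $e\in X_w$ and $f\in Y_w$ satisfy $l(e)<l(f)<r(e)<r(f)$. Conversely, every such pair belongs to $X_w\times Y_w$, where $w$ consists of the longest common prefixes of the ranks in the three inequalities. An edge belongs to $O(\log^3n)$ of the sets. If $X_w$ and $Y_w$ are both nonempty, then all left endpoints in $X_w\cup Y_w$ precede all right endpoints. These edges then cross a common vertical line, so they are totally ordered from bottom to top.

\medskip
\noindent{\bf procedure} $Trapezoidation(P)$\par
\noindent{\em Input}: A simple polygon $P$, held in batches of $n$ consecutive edges.\par
\noindent{\em Output}: The trapezoidal decomposition of $P$.
\begin{enumerate}
\item Sort the vertex indices by abscissa using Batcher's network \cite{Ba}. Each comparator is evaluated by the two owners, by Fact \ref{f:gt}. Record whether the boundary turns left or right at each vertex. Where two batches meet, the two owners do this by comparing slopes.
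\item For $j=1,\dots,\lceil\log_2N\rceil$, do the following in parallel for every ordered pair $(A,A')$ of distinct arcs of level $j-1$ within one arc of level $j$.
\begin{enumerate}
\item For every $w$ with $X_w\cap A\ne\emptyset$ and $Y_w\cap A'\ne\emptyset$, form the list $(X_w\cap A)\cup(Y_w\cap A')$.
\item Sort each list from bottom to top using Batcher's network. Compare an edge of $A$ with an edge of $A'$ by Lemma \ref{l:inter}, and two edges of the same arc by Lemma \ref{l:table} below. Record the position of every edge in every list.
\end{enumerate}
\item Build a segment tree on the ranks, storing each edge at the $O(\log n)$ tree nodes that cover the ranks in its range, and sort the edges at each tree node (cf. \cite{ACG}). Locate each vertex by binary search in the lists on its leaf-to-root path. Report the nearest edge found above it and the nearest edge found below it, if the corresponding ray enters $P$.
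\end{enumerate}

\begin{lemma}\label{l:table}
After iteration $j$ of Step 2, one PRAM processor can compare any two edges with overlapping ranges in the same arc of level $j$ in $\log^{O(1)}n$ time. It uses only the recorded ranks, turns, and positions.
\end{lemma}

\begin{proof}
For adjacent edges, the ranks and the turn at the common vertex give the answer. Interleaving edges were put into a common list in the iteration in which their arcs were joined. This list is determined by their indices and ranks, and it suffices to read their positions in it. In the remaining case, both endpoints of one edge have abscissas in the range of the other edge $f$. Apply Lemma \ref{l:exit} to one of them, walking towards $f$ within the arc. The edge $g$ belongs to the arc, and it is found in $O(\log n)$ time in a balanced tree that stores the minimum and maximum ranks of boundary intervals. The pair $g,f$ falls under one of the first two cases.
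\qed
\end{proof}

The lemma for $j-1$ justifies iteration $j$. After the last iteration, any two edges with overlapping ranges can be compared from the tables. By Lemma \ref{l:exit}, so can a vertex and an edge whose range contains its abscissa. Whether a ray from a vertex enters $P$ depends only on the turn there and on the ranks of the vertex and its neighbors. Hence, Step 3 needs no coordinates.

Apart from the applications of Fact \ref{f:gt}, the procedure is a PRAM algorithm on $O(\log n)$-bit words. It has polylogarithmic running time and uses $N\log^{O(1)}n$ processors and cells, so it takes $\log^{O(1)}n$ rounds. The applications of Fact \ref{f:gt} come in $O(\log^3n)$ parallel stages, since a network has depth $O(\log^2n)$. In a stage, an edge takes part in at most one comparison per list. Thus, a node conducts $O(n\log^3n)$ conversations at a time, and all of them can be advanced by one bit in $\log^{O(1)}n$ rounds. Let $\eta$ be a sufficiently small inverse polynomial in $n$. Then each conversation has $O(\log b+\log n)$ bits, and all of them are correct w.h.p.

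\begin{theorem}\label{t:rounds}
Let a simple $n^2$-gon in general position with $b$-bit coordinates be held in batches of $n$ consecutive edges on the congested $n$-clique with $O(\log n)$-bit messages. For every $b$, the procedure $Trapezoidation$ computes its trapezoidal decomposition w.h.p. in $\log b\cdot\log^{O(1)}n$ rounds.
\end{theorem}

\section{Message-Optimal Trapezoidal Decomposition on Congested Clique}\label{s:messages}

For $b=O(\log n)$, matching Theorem \ref{t:lowertrap} leaves $O(\log\log n)$ bits per vertex, too few even to name a vertex. We therefore first cut $P$ into faces of polylogarithmic size, each known to at most two nodes, while moving only a small fraction of the edges. Within a face, names are short. The two nodes then finish the face with a constant number of comparisons per vertex.

\subsection{Cutting the polygon}

In this subsection, $b$ is arbitrary and messages have $O(b)$ bits. We apply planar separators to a coarse decomposition of the plane. This idea is familiar from polygon triangulation \cite{Ch,G95} and from massively parallel algorithms for plane graphs \cite{CZ,HT}.

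The \emph{trapezoidal map} of a set $R$ of edges is formed inside a bounding box. From every endpoint, one draws a vertical \emph{wall} upwards and one downwards, each as far as the first edge of $R$ or the box. There are $O(|R|+1)$ trapezoids, and adjacency across walls defines a planar graph of degree at most four on them.

\begin{fact}\cite{CS}\label{f:sample}
Let $E$ be a set of edges of $P$, and let $R$ contain each of them independently with probability $1/t$. W.h.p., the interior of every trapezoid in the map of $R$ meets $O(t\log n)$ edges of $E$.
\end{fact}

\begin{fact}\cite{Fr}\label{f:sep}
For every $\tau\ge1$, a planar graph of bounded degree on $m$ vertices has $O(m/\sqrt\tau)$ edges whose removal leaves components with at most $\tau$ vertices.
\end{fact}

A \emph{chord} is a vertical segment whose endpoints are on the boundary of $P$ and whose other points are interior to $P$. A set of chords cuts $P$ into \emph{faces}. The boundary of a face $F$ consists of chords and of maximal pieces of edges, called \emph{sides}. Let $s_F$ be the number of sides. An edge contributes at most one side to a face, because a chord ending inside the edge separates its two parts.

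Some edges will be declared \emph{public}, and the others are \emph{private}. No chord will touch a private edge. Chords and sides of public edges are stored as records labelled with their faces, while private edges stay with their owners. A maximal sequence of consecutive private edges of one node lies on one face. It is represented by a single record, which gives its first and last index and the face. The \emph{share} of a node in $F$ is the set of its private edges on $F$. Let $k_F$ be the number of nonempty shares in $F$.

\begin{lemma}\label{l:count}
We have $\sum_F\max\{k_F-2,0\}\le n$. At most $2n$ pairs of nodes occur as the two holders of the shares of a face with $k_F=2$.
\end{lemma}

\begin{proof}
Map the boundary of $P$ to a circle. For each nonempty share, mark a point inside one of its edges. The marks of different faces do not alternate along the circle, so their convex hulls are disjoint. Now shrink the arc of each node continuously to a point. The hulls become $k_F$-gons inscribed in a convex $n$-gon. Their interiors are disjoint, and those that are segments do not cross. A $k$-gon consists of $k-2$ triangles. The $n$-gon has room for $n-2$ such triangles and for $2n-3$ non-crossing segments.
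\qed
\end{proof}

\noindent{\bf procedure} $Split(t)$\par
\noindent{\em Input}: The current faces. The steps apply in parallel to all faces $F$ with $s_F\ge t$.\par
\noindent{\em Output}: A refinement whose faces have $O(tL^7)$ sides w.h.p.
\begin{enumerate}
\item Put each edge with a side on $F$ into $R_F$ independently with probability $1/t$, and make the edges of $R_F$ public.
\item Gather $R_F$ at one node. It builds the trapezoidal map of $R_F$ and chooses a set $W_F$ of walls by Fact \ref{f:sep} with $\tau=L^6$.
\item Send $W_F$ to the holders of shares in $F$. Their edges on $F$ that meet a wall of $W_F$ become public.
\item Add as chords the components of the intersections of the walls in $W_F$ with the interior of $F$, and compute the new faces.
\end{enumerate}

\noindent{\bf procedure} $Cut(P)$
\begin{enumerate}
\item Make the first edge of every batch public, and call $Split(nL^2)$.
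\item In every face $F$, make public each share with fewer than $s_F/L^{11}$ edges.
\item Call $Split(L^{13})$.
\item Make public all edges on faces with $k_F\ge3$.
\item In every face, make public each share that has fewer edges than the face has public sides at the start of this step.
\item Send the chords and public sides of every face to the holders of its shares. Gather each face without shares at one node.
\end{enumerate}

\begin{lemma}\label{l:cut}
W.h.p., $Cut(P)$ takes $O(1)$ rounds and $O(N/L^2)$ messages of $O(b)$ bits. It produces $O(N/L^2)$ chords and public sides, and faces with $O(L^{20})$ sides. Every face is known to one node, or jointly to two nodes that both know its chords and public sides. Each node holds $O(n)$ sides and chords. Every chord has the abscissa of an endpoint of a public edge.
\end{lemma}

\begin{proof}
We first bound the sizes. As long as there are $O(N)$ chords, $\sum_Fs_F=O(N)$. In a call of $Split(t)$, the Chernoff bounds give $\sum_F|R_F|=O(N/t)$ and $|R_F|=O(s_F/t+L)$ w.h.p. Hence, $|W_F|=O((|R_F|+1)/L^3)=O(s_F/t)$, and $\sum_F|W_F|=O(N/(tL^3))$.

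An edge meeting a wall contains an endpoint of the wall or enters an adjacent trapezoid. By Fact \ref{f:sample}, each wall of $W_F$ thus meets $O(tL)$ edges with a side on $F$. So the call creates $O(N/L^2)$ crossings, chords, and public edges. Every new chord lies on a wall, so it has the abscissa of an endpoint of a sampled edge, and all edges touching it are public.

The interior of a new face inside $F$ is connected and avoids $R_F$ and $W_F$. It is therefore covered by the at most $L^6$ trapezoids of one component. An edge with a side on the new face enters one of these trapezoids or bounds one from above or below. Hence, the new face has $O(tL^7)$ sides. This is $O(nL^9)$ after the first call and $O(L^{20})$ after the second.

By Lemma \ref{l:count}, the number of edges made public in Step 2 of $Cut$ is at most
\[
\sum_F\frac{k_Fs_F}{L^{11}}\le\frac{2\sum_Fs_F+n\cdot O(nL^9)}{L^{11}}=O(N/L^2).
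\]
Step 4 concerns at most $n$ faces and adds $O(nL^{20})$ public edges. Step 5 at most triples the number of public sides.

We turn to the implementation. There are $O(N/L^2)$ records, and a node creates $O(n)$ records for its own edges. By Lemma \ref{l:tools}, we can afford any constant number of operations on them. This covers the computation of $s_F$, $k_F$, and the sizes of the shares. It also covers gathering the samples, since $|R_F|=O(n)$ in both calls.

In Step 3 of $Split$, the holder of a share that had $\sigma$ edges at the start of the call receives $O(\sigma/L^2)$ walls. In the first call, this holds because $\sigma=n-1$. In the second, it holds because $\sigma\ge s_F/L^{11}$. So each node receives $O(n/L^2)$ walls.

For Step 4 of $Split$, sort the public sides by face into batches of $n$, and give $W_F$ to each node storing a side of $F$. As $R_F$ is public, $|W_F|$ is at most a constant times the number of public sides of $F$, and it is $O(n)$. So each of the $O(n/L^2)$ storing nodes receives $O(n)$ walls. Add one copy of each side for each wall it meets, and deliver the walls again in the same way. Let the $i$-th copy of a side compute its $i$-th crossing. After sorting along each wall, the chords are read off from consecutive crossings, because the direction of an edge tells on which side $P$ lies.

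To compute the faces, sort the endpoints of all chords along the boundary of $P$. They are nested like parentheses, and a prefix computation gives the nesting depths. Sorting by depth and position then tells each record the innermost chord enclosing it, if any. We use this chord as the label of the face.

Finally, after Step 5 of $Cut$, every remaining share has at least half as many edges as its face has public sides. A face has at most two chords per public side. Hence, Step 6 delivers $O(n)$ records to each node and $O(N/L^2)$ records in total.
\qed
\end{proof}

A vertical ray from a vertex $v$ into $P$ ends on a side of one of the at most three faces that have $v$ as a corner. So it suffices to treat the faces separately and let the owner of $v$ keep the nearest hit. A face with two shares can always be finished by \emph{shipping}: the smaller share is sent to the holder of the larger one, who solves the face and returns the answers. Shipping any set of faces takes $O(1)$ rounds, since each node sends and receives $O(n)$ records.

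\subsection{Finishing a face}

From now on, $b=O(\log n)$. The \emph{level} of a vertex of a polygon is the number of edges that meet the vertical line through it strictly below it. Finding each level by binary search would cost a factor of $\log\log n$ too much. We avoid this with Fredman's weighted search technique \cite{F76}, which applies because there are few possible outcomes.

\begin{lemma}\label{l:levels}
Consider simple polygons with $s$ vertices, numbered along the boundary, whose abscissas are distinct and come in a given order. The levels and the turns at the vertices determine the edges immediately above and below every vertex. Moreover, the given order determines a set $\Gamma$ of $2^{O(s)}$ vectors that contains the vector of levels of every such polygon.
\end{lemma}

\begin{proof}
Sweep from left to right, maintaining the ordered list of edges that meet the sweep line. At a vertex $v$, delete the edges ending there and insert those starting there. The level of $v$ gives the place of insertion, and the turn at $v$ orders two new edges. This proves the first claim. The place is equally determined by the edge immediately above $v$. So the turns and these edges determine all levels.

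Draw the segment from each vertex up to the edge immediately above it, if there is one. The segments are disjoint, and each runs inside or outside the polygon. The endpoints of the inside segments are nested like parentheses along the boundary, and so are those of the outside segments. Walk around the boundary and write one letter for each vertex and each upper endpoint. The letter says which of the two it is, gives the turn, says whether the segment is inside, outside, or absent, and says whether it is met for the first time. This word has at most $2s$ letters from a fixed alphabet, and it determines the edge above every vertex. Let $\Gamma$ consist of the vectors decoded from all such words.
\qed
\end{proof}

Consider a face with two shares and $s=O(L^{20})$ corners. Call a corner \emph{private} if it joins two private edges. These edges have the same owner, since the first edge of each batch is public. All other corners are \emph{public}, and both nodes know them. An \emph{exchange} is a step in which each of the two nodes sends a bit string to the other.

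\begin{lemma}\label{l:face}
The two nodes can find the sides immediately above and below all private corners
\begin{enumerate}
\item[(i)] with $O(s\log L+L)$ bits, or
\item[(ii)] for any fixed $0<\varepsilon<1$, with $O(sL^\varepsilon+L)$ bits in $O(1)$ exchanges.
\end{enumerate}
They report failure with probability at most $1/L$, and w.h.p. they do not accept a wrong result.
\end{lemma}

\begin{proof}
From the indices of the public sides, both nodes know the cyclic sequence of sides and who holds each. By the last claim of Lemma \ref{l:cut}, equal abscissas occur only among public corners. We break these ties by ordinate. This amounts to an infinitesimal shear, which does not affect the rays from private corners, and levels refer to the sheared face. We use Fact \ref{f:gt} with $\eta=L^{-23}$, at a cost of $O(\log L)$ bits per application. Note also that $\log s=O(\log L)$.

The nodes first merge their sorted lists of private corners with at most $s$ comparisons. Each then sends the left-to-right order of the corners it knows and the turns it knows. For each public corner, they exchange the numbers of their private edges below it, which gives its level. For each private corner, its owner sends the number of sides below it that the owner knows. All this takes $O(s\log L)$ bits.

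It remains to count, for each private corner $v$, the private edges of the other node that are below $v$. That node knows which of its edges have the abscissa of $v$ in their range, and it knows their vertical order. So a test ``is the level of $v$ at least $j$?'' is either trivial or asks whether $v$ is above a certain private edge $f$, which the other node names. Both nodes find the side $g$ of Lemma \ref{l:exit} by walking along the boundary of the face. As in that lemma, $v$ is on the same side of $f$ as the near endpoint of $g$. If the owner of $f$ knows $g$, it answers alone. Otherwise, $g$ and $f$ are private edges of different nodes. They are then not adjacent, so they interleave, and Lemma \ref{l:inter} applies. A test thus costs $O(\log L)$ bits.

For (i), treat the private corners one at a time. Let $\Gamma'$ be the set of vectors in $\Gamma$ that agree with the levels found so far, and let $\gamma_j$ of them give the next corner the level $j$. A Gilbert--Moore search tree \cite{GM} for the positive weights $\gamma_j$ finds the true level $j$ with at most $\log_2(|\Gamma'|/\gamma_j)+2$ tests. Afterwards, $|\Gamma'|$ becomes $\gamma_j$. The sum telescopes to at most $\log_2|\Gamma|+2s=O(s)$ tests. By Lemma \ref{l:levels}, both nodes then know the answers.

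For (ii), let $d=\lceil L^{\varepsilon/4}\rceil$. Replace Fact \ref{f:gt} by a $d$-ary search for the first differing position, in which each step compares $O(\log L)$-bit random fingerprints of $d$ prefixes. This takes $O(1)$ exchanges and $O(d\log L)$ bits, with error at most $L^{-23}$. Replace the merging and the weighted searches by $d$-ary searches, run for all private corners in parallel. Each of these has $O(1)$ steps of at most $d$ comparisons or tests. The cost per corner is $O(d^2\log L)=O(L^\varepsilon)$ bits.

In both cases, the probability that some position of first difference is wrong is at most $1/L$. To detect this, the nodes check that their bits differ at each reported position, and they save the preceding prefixes. At the end, they compare the concatenations of the saved prefixes using one fingerprint of $O(L)$ bits. They report failure if a check fails, if a step is undefined, or if the bounds for an error-free run are exceeded. The first wrong position yields equal bits or unequal prefixes, so it is detected w.h.p.
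\qed
\end{proof}

We can now assemble the algorithm. Let $\beta=\log L$ in case (i) and $\beta=L^\varepsilon$ in case (ii). Run $Cut(P)$, and solve locally the faces known to one node. For each public corner that is a vertex of $P$, every node holding a part of the face sends the nearest hits among the sides it knows to the owner of the vertex. This takes $O(N/L^2)$ messages. A face with two shares and $s$ corners is shipped if its smaller share has at most $s\beta/L$ edges. These faces cost $O(N\beta/L)$ messages in total. To the other faces with two shares we apply Lemma \ref{l:face}, and we ship those for which it fails.

The conversation about such a face has $O(s\beta+L)$ bits, which is $O(L)$ bits per edge of either share. In each exchange, concatenate the strings that go between the same two nodes. A node then sends and receives $O(n)$ records, so an exchange takes $O(1)$ rounds. By Lemmata \ref{l:tools} and \ref{l:count}, an exchange of $T$ bits in total takes $O(T/L+n)$ messages. The conversations have $O(N\beta)$ bits altogether. There are $O(L^{21})$ exchanges in case (i) and $O(1)$ in case (ii), so they use $O(N\beta/L)$ messages. Finally, the faces fail independently, each with probability at most $1/L$, and each has $O(L^{20})$ sides. By Hoeffding's inequality, the failed faces have $O(N/L)$ sides in total w.h.p.

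\begin{theorem}\label{t:messages}
Let a simple $n^2$-gon in general position with $O(\log n)$-bit coordinates be held in batches of $n$ consecutive edges on the congested $n$-clique with $O(\log n)$-bit messages. W.h.p., its trapezoidal decomposition can be computed
\begin{enumerate}
\item[(i)] with $O(n^2\log\log n/\log n)$ messages in $\log^{O(1)}n$ rounds, and
\item[(ii)] for any fixed $0<\varepsilon<1$, with $O(n^2/\log^{1-\varepsilon}n)$ messages in $O(1)$ rounds.
\end{enumerate}
\end{theorem}

For $b\ge C\log n$, the number of messages in (i) is optimal among algorithms with polynomially many rounds, by Theorem \ref{t:lowertrap}.

\section{Triangulation in $O(b/\log n)$ Rounds on Congested Clique}\label{s:upper}

It remains to match Theorem \ref{t:lower}. Apart from Lemma \ref{l:cut}, the ingredients are standard \cite{BSV,FM}. We describe $O(1)$-round algorithms with $O(b)$-bit messages. Each of their rounds can be simulated by $O(\lceil b/B\rceil)$ rounds with $B$-bit messages.

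A \emph{mountain} is a polygon $w_0,\dots,w_k$ with increasing abscissas whose inner vertices $w_1,\dots,w_{k-1}$ lie on one side of the \emph{base} $w_0w_k$. Order its vertices by distance from the line through the base, breaking ties by index. The last inner vertex in this order is convex, and cutting it off leaves a mountain. Repeating this shows that we get a triangulation by joining every inner vertex to the nearest vertex on its left, and the nearest on its right, that precede it in the order.

Write a family of mountains with $O(N)$ vertices in total as one sequence of distinct keys, with $O(n)$ keys per node. We need the nearest smaller key to the left of each key; the right side is symmetric. Every node sends its minimum to all nodes. A key whose answer is not in its own node then knows the node $j$ that contains the answer. Call a key of $j$ a \emph{suffix minimum} if it is smaller than all later keys of $j$. The answer is the largest suffix minimum of $j$ below the given key. It is found by sorting the queries together with the suffix minima, by node and key, followed by a prefix computation. So all the mountains are triangulated in $O(1)$ rounds.

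For a simple polygon, run $Cut(P)$ and ship all faces with two shares. This gives the trapezoidal decomposition in $O(1)$ rounds w.h.p. Split each trapezoid along the segment between the two vertices of $P$ that define its left and right ends. Assign the upper part to its top edge and the lower part to its bottom edge. The parts assigned to an edge $e$ form a mountain with base $e$, whose inner vertices are those with a ray hitting $e$; it is degenerate if there are none. Sorting the rays by edge and abscissa produces all the mountains.

For a point set, sort the points by abscissa and join consecutive ones. This path splits the convex hull into mountains whose bases are the hull edges. To find the upper hull, let every node compute the upper hull of its batch, and sort the edges of these hulls by slope. The sorted batches divide the slopes into at most $n$ intervals, whose endpoints are announced to all nodes. Every node sends to node $j$ its extreme point for the slopes just above the lower end of the $j$-th interval. For a slope inside this interval, the extreme point of any batch is either the point sent or an endpoint of an edge held by $j$. So node $j$ can identify the upper hull vertices that are extreme for these slopes. The lower hull is symmetric, and prefix computations tell each point the bases above and below it.

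\begin{theorem}\label{t:upper}
On the congested $n$-clique with $B$-bit messages, a simple $n^2$-gon in general position with $b$-bit coordinates can be triangulated w.h.p. in $O(\lceil b/B\rceil)$ rounds. A set of $n^2$ points in general position with $b$-bit coordinates, held in arbitrary batches of $n$, can be triangulated deterministically within the same bound.
\end{theorem}

\section{Concluding Remarks}

Once the coordinates have $C\log n$ bits or more, knowing the boundary order does not make triangulation cheaper than it is for point sets. For randomized algorithms, vertical visibility in a simple polygon is far cheaper than either. The partition into mountains follows from the trapezoidal decomposition and the left-to-right order without any further geometry. The whole difficulty therefore lies in triangulating mountains.

Our separation in rounds appears only when $b$ exceeds a fixed power of $\log n$. At logarithmic precision, the separation is in messages. We have not optimized the polylogarithmic factors, and it remains to close the gap between the round bounds of Theorems \ref{t:lowertrap} and \ref{t:rounds}. The exact trade-off between rounds and messages in Theorem \ref{t:messages} is also left open.

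\begin{thebibliography}{99}
\small

\bibitem{ACG} A. Aggarwal, B. Chazelle, L. Guibas, C. \'O'D\'unlaing, and C. Yap. Parallel computational geometry. \emph{Algorithmica}, 3:293--327, 1988.

\bibitem{ACHS} M. Ahmed, T.-M. Cheung, H. Hatami, and K. Sareen. Communication complexity and discrepancy of halfplanes. In \emph{Proc. SoCG}, pages 5:1--5:17, 2024.

\bibitem{Ba} K. E. Batcher. Sorting networks and their applications. In \emph{Proc. AFIPS Spring Joint Computer Conference}, pages 307--314, 1968.

\bibitem{BSV} O. Berkman, B. Schieber, and U. Vishkin. Optimal doubly logarithmic parallel algorithms based on finding all nearest smaller values. \emph{J. Algorithms}, 14:344--370, 1993.

\bibitem{Chan} T. M. Chan. Triangulating a polygon with holes in optimal (deterministic) time. arXiv:2603.21617, 2026.

\bibitem{CZ} Y.-J. Chang and D. W. Zheng. Fully scalable massively parallel algorithms for embedded planar graphs. In \emph{Proc. SODA}, 2024. arXiv:2304.07441.

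\bibitem{Ch} B. Chazelle. Triangulating a simple polygon in linear time. \emph{Discrete Comput. Geom.}, 6:485--524, 1991.

\bibitem{CI} B. Chazelle and J. Incerpi. Triangulation and shape-complexity. \emph{ACM Trans. Graph.}, 3:135--152, 1984.

\bibitem{CS} K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 4:387--421, 1989.

\bibitem{DI} J. Dallant and J. Iacono. Simple linear-time polygon triangulation. arXiv:2612.04591, 2026.

\bibitem{FM} A. Fournier and D. Y. Montuno. Triangulating simple polygons and equivalent problems. \emph{ACM Trans. Graph.}, 3:153--174, 1984.

\bibitem{Fr} G. N. Frederickson. Fast algorithms for shortest paths in planar graphs, with applications. \emph{SIAM J. Comput.}, 16:1004--1022, 1987.

\bibitem{F76} M. L. Fredman. How good is the information theory bound in sorting? \emph{Theoret. Comput. Sci.}, 1:355--361, 1976.

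\bibitem{GM} E. N. Gilbert and E. F. Moore. Variable-length binary encodings. \emph{Bell System Tech. J.}, 38:933--967, 1959.

\bibitem{G95} M. T. Goodrich. Planar separators and parallel polygon triangulation. \emph{J. Comput. System Sci.}, 51:374--389, 1995.

\bibitem{G97} M. T. Goodrich. Randomized fully-scalable BSP techniques for multi-searching and convex hull construction. In \emph{Proc. SODA}, pages 767--776, 1997.

\bibitem{HHL} H. Hatami, K. Hosseini, and S. Lovett. Sign-rank vs. discrepancy. \emph{Theory of Computing}, 18(19):1--22, 2022.

\bibitem{HT} J. Holm and J. T\v{e}tek. Massively parallel computation on embedded planar graphs. In \emph{Proc. SODA}, 2023. arXiv:2204.09035.

\bibitem{JLL} J. Jansson, C. Levcopoulos, and A. Lingas. The Voronoi diagram of weakly smooth planar point sets in $O(\log n)$ deterministic rounds on the congested clique. arXiv:2404.06068, 2024.

\bibitem{JLLP} J. Jansson, C. Levcopoulos, A. Lingas, and V. Polishchuk. Convex hulls, triangulations, and Voronoi diagrams of planar point sets on the congested clique. arXiv:2305.09987, 2023.

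\bibitem{L} C. Lenzen. Optimal deterministic routing and sorting on the congested clique. In \emph{Proc. PODC}, pages 42--50, 2013.

\bibitem{LPPP} Z. Lotker, B. Patt-Shamir, E. Pavlov, and D. Peleg. Minimum-weight spanning tree construction in $O(\log\log n)$ communication rounds. \emph{SIAM J. Comput.}, 35:120--131, 2005.

\bibitem{Ne} I. Newman. Private vs. common random bits in communication complexity. \emph{Inform. Process. Lett.}, 39:67--71, 1991.

\bibitem{Ni} N. Nisan. The communication complexity of threshold gates. In \emph{Combinatorics, Paul Erd\H{o}s is Eighty}, volume 1, pages 301--315, 1993.

\bibitem{PS} S. V. Pemmaraju and V. B. Sardeshmukh. Super-fast MST algorithms in the congested clique using $o(m)$ messages. In \emph{Proc. FSTTCS}, pages 47:1--47:15, 2016.

\bibitem{Sh} R. Shaltiel. Towards proving strong direct product theorems. In \emph{Proc. CCC}, pages 107--117, 2001.

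\bibitem{SY} S. Srinivasan and A. Yehudayoff. The discrepancy of greater-than. arXiv:2309.08703, 2023.

\bibitem{V} E. Viola. The communication complexity of addition. \emph{Combinatorica}, 35:703--747, 2015.

\end{thebibliography}

\end{document}
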